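# Regression from $d+2$ linear measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every $m$, the minimax rate of Lipschitz regression through $m$ linear measurements of the input. On data of integer Assouad dimension $d$, a pruned dyadic tree on $d+2$ random projections attains the optimal rate $n^{-2/(2+d)}$ in any ambient dimension. For $d\ge3$, the best rate with $d+1$ projections is $n^{-1/d}$, even if they are learned from labeled data. We also obtain thresholds for box dimension and for smooth functions on manifolds.

## 1 Introduction

When inputs in $\mathbb R^D$ have low intrinsic dimension $d$, a common strategy is to map them to $\mathbb R^m$ and run a regressor there. Kpotufe [Kpo09] set this strategy aside because the map may discard information needed for prediction. He instead grew a random projection tree in the original space. Up to logarithms, its rate is $n^{-2/(2+k)}$ with $k=O(d\log d)$, where $d$ is the Assouad dimension.

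The concern is well founded geometrically: a subset of Hilbert space of finite Assouad dimension may have no bi-Lipschitz embedding in any $\mathbb R^m$ [Ope26]. On the other hand, a random projection to $m>d$ dimensions is injective on a set of full measure [ABD+19, BGS20]. Neither fact says what the reduction costs a learner with $n$ samples.

We compute this cost. For Assouad dimension $d$ and $m>d$ linear measurements, the minimax rate is
$$n^{-2/(2+d)}+n^{-(m-d)/d},$$
apart from a logarithm when the two exponents coincide. The reduction is therefore free above the critical dimension
$$m^*=d+\frac{2d}{d+2},$$
and costs a power of $n$ below it. Since $m^*<d+2$, two extra dimensions always suffice. For $d\geq 3$ one extra dimension does not, although it already gives injectivity almost everywhere.

### 1.1 Regression on projected data

We study predictors of the form $g(\Pi x)$, where $\Pi$ is an $m\times D$ matrix and $g$ is arbitrary. Examples are regression after PCA or a random projection, networks whose first layer has width $m$, and forests with $m$ split directions in total.

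The upper bound above comes from a Gaussian $\Pi$ and a dyadic tree that sees only projected data. The lower bound allows both $\Pi$ and $g$ to be learned from the original labeled sample.

The loss is caused by distant points whose images are close. At a given location, distances shrink by a factor $t$ with probability about $t^{-(m-d)}$. A pruned tree can compensate by growing deeper at these locations, until it runs out of samples. The number $2d/(d+2)$ has a familiar analogue: it is the exponent above which the Sobolev space $W^{1,p}([0,1]^d)$ embeds compactly in $L^2$.

### 1.2 Background and related work

With access to all coordinates, optimal rates in the intrinsic dimension are known for local polynomials [BL07] and nearest neighbors [Kpo11]. For neural networks and Gaussian kernels, a bound on the box dimension is enough [NI20, HS21]. We will see that the two dimensions play different roles under random projection. The box dimension sets the optimal rate, and the Assouad dimension sets the number of measurements needed to keep it.

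Earlier guarantees for nonparametric learning after projection [GD16, RB17, JSLH23] rely on near-isometric embeddings of manifolds [BW09, Cla08]. These need a multiple of $d$ dimensions that depends on the geometry, and in some versions on $\log D$. Indyk and Naor [IN07] preserve the nearest neighbor of a query in a doubling set with $O(d)$ dimensions. Our Lemma 1 follows their covering argument, which also underlies [DF08], and keeps track of the exact exponents.

The closest geometric results come from dynamical systems. Schroer, Sauer, Ott and Yorke [SSOY98] proposed the scaling $r^{m-d}$ for the mass affected by self-intersections at resolution $r$, and Barański, Gutman and Śpiewak [BGS24] proved upper bounds of this type. The regularity of inverse projections is studied in [HK99, BGS23], where the exponent $1-d/m$ and the distinction between box and Assouad dimensions appear. To our knowledge, the minimax risk as a function of $m$ was not known for either random or learned projections.

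Penalized pruning of dyadic trees and its spatial adaptivity are classical [Don97, GN05].

## 2 Detailed overview of results

We observe i.i.d. pairs $(X_i,Y_i)_{i=1}^n$ with $n\ge2$ and $|Y_i|\le1$. The inputs have law $\mu$ on an unknown compact subset $\mathcal X$ of the unit ball of $\mathbb R^D$. We write $\Delta(A)$ for the Euclidean diameter of a set $A$.

### 2.1 Box and Assouad dimensions

**Definition 1.** Let $1\le d\le a<\infty$. The set $\mathcal X$ has *dimensions $(d,a)$ with constant $K$* if:

- for $r\le1$, it can be covered by $Kr^{-d}$ balls of radius $r$;
- for $r\le R$, its intersection with any ball of radius $R$ can be covered by $K(R/r)^a$ balls of radius $r$.

Thus $d$ bounds the box dimension and $a$ bounds the Assouad dimension.

**Remark 1.** The assumption in [Kpo09] is that the part of $\mathcal X$ in any ball can be covered by $2^d$ balls of half the radius. This gives dimensions $(d,d)$ with $K=2^d$.

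### 2.2 Regression setup

The regression function $f(x)=\mathbb E[Y\mid X=x]$ is assumed to be 1-Lipschitz. The excess risk of a predictor $f_n$ is $\|f_n-f\|_\mu^2=\int(f_n-f)^2d\mu$. We consider two ways of producing $f_n=g\circ\Pi$.

- **Oblivious projection.** The matrix $\Pi$ is drawn from any law, independently of the data. The learner sees $\Pi$ and $(\Pi X_i,Y_i)_{i\le n}$.
- **Learned projection.** The learner sees $(X_i,Y_i)_{i\le n}$ and chooses both $\Pi$ and $g$, possibly at random.

Let $\mathcal R^{\rm obl}_m$ and $\mathcal R^{\rm learn}_m$ be the minimax expected excess risks over all such distributions with given $(d,a,K)$. Clearly $\mathcal R^{\rm learn}_m\le\mathcal R^{\rm obl}_m$.

The positive constants $c,C$, and those implicit in $\asymp$, may depend on $d,a,K,m$ and on the smoothness orders introduced below. They never depend on $D$, $n$ or the distribution.

### 2.3 Choosing a partition of the projected space

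For a partition $\mathbf A$, let $f_{n,\mathbf A}$ predict the average label in each cell, and $0$ in empty cells.

> **Procedure** `projectedTree`$(m)$
>
> 1. Draw $\Pi\in\mathbb R^{m\times D}$ with independent $\mathcal N(0,1)$ entries and project the sample.
> 2. Set $J=\lceil\log_2n\rceil+2$. Consider the dyadic tree on $[-2^J,2^J)^m$ down to cubes of side $2^{-J}$. Each pruning gives a partition $\mathbf A$ of $\mathbb R^m$, with the exterior of the root as one extra cell.
> 3. Return the $f_{n,\mathbf A}$ that minimizes the empirical squared error plus $300|\mathbf A|/n$.

Step 3 is a bottom-up pass over the $O(n\log n)$ occupied cubes. A prediction takes $m$ inner products and $O(m\log n)$ comparisons. The procedure does not use $d$, $a$ or $K$.

### 2.4 Main results

For $m>d$, define
$$b=\min(a,m),\qquad p=m-b,\qquad \theta=1-d/b,\qquad \kappa=2\theta+(1-\theta)p .$$
In the main case $a=d$, we have $\theta=0$ and $\kappa=p=m-d$.

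All upper bounds below hold for every $D$ and $K$. The lower bounds assume that $D\ge2m$ and that $K$ exceeds a constant independent of $n$ and $D$.

**Theorem 1 (Oblivious projections).** *Let $m>d$. If $m\ne a+2d/(d+2)$, then*
$$\mathcal R^{\rm obl}_m\asymp n^{-2/(2+d)}+n^{-\kappa/(d+2\theta)} .$$
*If $m=a+2d/(d+2)$, then $\mathcal R^{\rm obl}_m\le Cn^{-2/(2+d)}\log n$, and this order is exact when $a=d$. Procedure* `projectedTree` *attains both upper bounds.*

The second term is of larger order exactly when $m<a+2d/(d+2)$, because
$$(2+d)\kappa-2(d+2\theta)=(1-\theta)\big((d+2)p-2d\big).\tag{1}$$

**Theorem 2 (Learned projections).** *For $m>d$,*
$$\mathcal R^{\rm learn}_m\asymp n^{-2/(2+d)}+n^{-\kappa/d}.$$
*For $m\le d$, we have $\mathcal R^{\rm learn}_m\ge c$.*

We next allow more smoothness. Let $k=\lceil\beta\rceil-1$. A map has $C^\beta$ norm at most $K$ if its derivatives of orders $0,\dots,k$ are bounded by $K$, and the $k$-th is $(\beta-k)$-Hölder with constant $K$. Derivatives are measured in operator norm.

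**Definition 2.** Let $d$ and $K$ be integers, and let $\Omega$ be a disjoint union of $K$ copies of $[0,1]^d$. A *$C^\beta$ surface* is a set $\varphi(\Omega)$ in the unit ball, of dimensions $(d,d)$ with constant $K$, where $\varphi$ has $C^\beta$ norm at most $K$ on each copy.

Compact $C^\beta$ submanifolds of the unit ball are of this form for a suitable $K$.

**Theorem 3 (Manifolds).** *Let $1\le s\le\beta$ and $m>d$. Take the minimax risks over all $\mu$ supported on $C^\beta$ surfaces and all $f:\mathbb R^D\to\mathbb R$ of $C^s$ norm at most $1$. With*
$$\rho_n=n^{-2s/(2s+d)}+n^{-\beta(m-d)/d},$$
*we have $c\rho_n\le\mathcal R^{\rm learn}_m\le C\rho_n\log^3n$. The same bounds hold for $\mathcal R^{\rm obl}_m$ if $\beta(m-d)\ge2s$, and in particular for all $m\ge d+2$.*

For integers $a\geq d\ge3$, the smallest $m$ that preserves the optimal exponent is as follows.

| Input space | Regression function | Oblivious | Learned |
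|---|---|---|---|
| dimensions $(d,d)$ | Lipschitz | $d+2$ | $d+2$ |
| dimensions $(d,a)$, $a\ge d(d+2)/2$ | Lipschitz | $a+2$ | $\lceil d(d+2)/2\rceil$ |
| $C^2$ surface | Lipschitz | $d+1$ | $d+1$ |
| $C^2$ surface, $d\ge5$ | $C^2$ | $d+2$ | $d+2$ |

### Analysis outline

Section 3 bounds the diameter of the set of points that a projection can confuse, and gives a model selection inequality. Section 4 combines these into the upper bounds of Theorems 1 and 2. Section 5 proves their lower bounds, mainly with a set on which every linear map makes many confusions. Section 6 proves Theorem 3.

## 3 Proof preliminaries: fiber diameters and model selection

In Sections 3 and 4, $\Pi$ is standard Gaussian and $m>d$. In particular $m\ge2$.

### 3.1 Fiber diameters

We use Dudley's inequality in tail form [Ver18, Theorem 8.1.6], applied to each row of $\Pi$. Suppose that $\Delta(S)\le r$, and that $S$ can be covered by $H(r/t)^a$ balls of radius $t$ for all $t\le r$, where $H\ge2$. Then for $u\geq 0$,
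$$\mathbb P\Big(\Delta(\Pi S)>Cr\big(\sqrt{\log H}+u\big)\Big)\le2me^{-u^2}.\tag{2}$$

Let $A\subset\mathcal X$ be nonempty with $\Delta(A)\le r\le1$. A point $x'\in\mathcal X$ is *confused with $A$* if
$$\operatorname{dist}(\Pi x',\Pi A)\le\sqrt m\,r+\Delta(\Pi A).$$
The *fiber diameter* $\Phi_r(A)$ is the diameter of the set of such points. This set contains $A$. We also put $V=1+\Delta(\Pi A)/r$.

**Lemma 1 (Fiber diameters).** *Let $q(r,R)=\min\{1,\ (r/R)^p,\ r^{-d}(r/R)^m\}$.*

*(a) For every $R>0$, $\ \mathbb E\big[V^m\mathbf 1\{\Phi_r(A)>R\}\big]\le Cq(r,R)$.*

*(b) $\mathbb E\,\Phi_r(A)^2$ is at most $Cr^\kappa$ if $p<2$, and at most $Cr^2\log(2/r)$ if $p\ge2$.*

*Proof.* Fix $z\in A$. Consider a set $A'\subset\mathcal X$ with $\Delta(A')\le r$, and a point $z'\in A'$ with $R'=\|z-z'\|\ge6r$. We first show that
$$\mathbb E\big[V^m\mathbf 1\{\text{some point of $A'$ is confused with $A$}\}\big]\le C(r/R')^m.\tag{3}$$

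Let $v=(z-z')/R'$ and write $\Pi=Gv^\top+\Pi^\perp$, where $G=\Pi v$ is a standard Gaussian vector independent of $\Pi^\perp$. By (2), every moment of
$$W=\max\{\Delta(\Pi^\perp A),\Delta(\Pi^\perp A')\}/r$$
is bounded by a constant. Both $\Pi A$ and $\Pi A'$ have diameter at most $r(\|G\|+W)$. On the event in (3), therefore,
$$R'\|G\|=\|\Pi(z-z')\|\le\sqrt m\,r+3r(\|G\|+W).$$
This gives $\|G\|\le2(\sqrt m+3W)r/R'$, and hence $V\le C(1+W)$. Since $G$ has a bounded density, conditioning on $\Pi^\perp$ bounds the left side of (3) by $C(r/R')^m\,\mathbb E(1+W)^{2m}$. This proves (3).

(a) By (2), $\mathbb EV^m\le C$. This gives the first entry of the minimum, and it settles the case $R<12r$.

Now let $R\ge12r$. If $\Phi_r(A)>R$, some confused point lies in a shell $2^{i-1}R<\|x'-z\|\le2^iR$ with $i\ge0$. The part of $\mathcal X$ in this shell splits into at most $C\min\{r^{-d},(2^iR/r)^a\}$ sets of diameter at most $r$. Summing (3) over these sets and over $i$ gives $Cr^{-d}(r/R)^m$. If $m>a$, it also gives $C(r/R)^{m-a}$. If $m\le a$, then $p=0$ and nothing more is needed.

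(b) By (a),
$$\mathbb E\min\{\Phi_r(A),12r^\theta\}^2\le C\int_0^{12r^\theta}R\min\{1,(r/R)^p\}\,dR,$$
which satisfies the stated bounds.

Split the points of $\mathcal X$ farther than $6r^\theta$ from $z$ into at most $Cr^{-d}$ sets $A'$ of diameter at most $r$. If $\Phi_r(A)>12r^\theta$, then $\Phi_r(A)\le3R'$ for one such set containing a confused point. By (3) and $m\ge2$, this event contributes at most
$$C\sum_{A'}R'^2(r/R')^m\le Cr^{m-d+\theta(2-m)}=Cr^\kappa .$$
Finally, $\kappa\ge2$ when $p\ge2$. ∎

**Corollary 2 (Decoding).** *Let $p<2$, let $S\subset\mathcal X$ be compact and nonempty, and let $x\in\mathcal X$. If $\hat x\in S$ minimizes $\|\Pi\hat x-\Pi x\|$, then $\mathbb E\|\hat x-x\|^2\le C\operatorname{dist}(x,S)^\kappa$.*

*Proof.* The claim is trivial if the distance exceeds $1$. Otherwise let $x_1\in S$ be nearest to $x$, and take $A=\{x,x_1\}$. The point $\hat x$ is confused with $A$ for every positive $r\in[\Delta(A),1]$. Apply Lemma 1(b). ∎

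### 3.2 Model selection

The next lemma is of a standard type. We include a proof because we need it without logarithms or conditions on cell masses. Let $\bar f_{\mathbf A}$ be the $\mu$-average of $f$ on each cell of $\mathbf A$.

**Lemma 3 (Model selection).** *(a) If $f_n$ minimizes the empirical squared error over a fixed finite class $\mathcal G$ of $[-1,1]$-valued functions, then*
$$\mathbb E\|f_n-f\|_\mu^2\le2\min_{g\in\mathcal G}\|g-f\|_\mu^2+\frac{64\ln|\mathcal G|}{n} .$$

*(b) Fix a finite family of partitions with at most $4^N$ members of each size $N$. If $f_n$ is selected as in step 3 of the procedure, then*
$$\mathbb E\|f_n-f\|_\mu^2\le2\min_{\mathbf A}\Big(\|\bar f_{\mathbf A}-f\|_\mu^2+\frac{300|\mathbf A|}{n}\Big).$$

*Proof.* Let $\ell_g=(Y-g(X))^2-(Y-f(X))^2$. Write $P$ and $P_n$ for true and empirical means, and put $Z(g)=n(P-2P_n)\ell_g$. We have $P\ell_g=\|g-f\|_\mu^2$, $|\ell_g|\le4$ and $P\ell_g^2\le16P\ell_g$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\mathbb Ee^{Z(g)/64}\le1$. Hence $\mathbb E\max_{\mathcal G}Z(g)\le64\ln|\mathcal G|$, which implies (a).

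For (b), fix $\mathbf A$ of size $N$. Let $n_A$ count the samples in cell $A$, and let $S_A=\sum_{X_i\in A}(Y_i-\bar f_{\mathbf A}(X_i))$. On $A$, write $f_{n,\mathbf A}=\bar f_{\mathbf A}+t_A$ with $|t_A|\le2$. Then
$$\begin{aligned}Z(f_{n,\mathbf A})&=Z(\bar f_{\mathbf A})+\sum_A\big[t_A^2(n\mu(A)-2n_A)+4t_AS_A\big]\\&\le Z(\bar f_{\mathbf A})+\underbrace{4\sum_A\big(n\mu(A)-\tfrac32n_A\big)_+}_{Z_1}+\underbrace{8\sum_{A:\,n_A>0}S_A^2/n_A}_{Z_2}.\end{aligned}$$

The term $Z_1$ is the maximum of $4(n\mu(U)-\frac32n_U)$ over the $2^N$ unions $U$ of cells. The binomial moment generating function gives $\mathbb Ee^{Z_1/64}\le2^N$. Given the cell memberships, the variables $S_A/\sqrt{n_A}$ are independent and sub-Gaussian with variance proxy $1$. Thus $\mathbb Ee^{Z_2/64}\le(4/3)^{N/2}$.

Hölder's inequality now gives $\mathbb Ee^{Z(f_{n,\mathbf A})/192}\le2^N$, so
$$\mathbb E\max_{\mathbf A}\big(Z(f_{n,\mathbf A})-600|\mathbf A|\big)\le192\ln\sum_{N\ge1}\big(8e^{-600/192}\big)^N\le0 .$$
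If $\mathbf A^*$ is the selected partition, then for every $\mathbf A$,
$$\|f_n-f\|_\mu^2\le2\Big(P_n\ell_{\bar f_{\mathbf A}}+\frac{300|\mathbf A|}{n}\Big)+\frac{Z(f_n)-600|\mathbf A^*|}{n} .$$
Taking expectations proves (b). ∎

## 4 Risk of the final regressors

### 4.1 Upper bound for oblivious projections

By Lemma 3(b), applied given $\Pi$, it is enough to exhibit one good pruning. Put
$$r_j=2^{-j},\qquad R_j=\big(r_j^{-d}/n\big)^{1/2},\qquad q_j=q(r_j,R_j).$$
Split a cube $Q$ of side $r_j$ if and only if $\Delta(\mathcal X\cap\Pi^{-1}Q)>R_j$. These diameters decrease down the tree, while $R_j$ increases and $R_J\ge2$. The rule therefore defines an admissible pruning $\mathbf A$.

Fix $j\ge0$, and partition $\mathcal X$ into at most $Cr_j^{-d}$ sets $A$ of diameter at most $r_j$. If a split cube of side $r_j$ meets $\Pi A$, then $\Phi_{r_j}(A)>R_j$. Also, $\Pi A$ meets at most $(2V)^m$ cubes of this side. By Lemma 1(a), the split cubes of side $r_j$ have expected number at most $Cr_j^{-d}q_j$ and expected total mass at most $Cq_j$.

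Their children add at most $CR_j^2q_j$ to $\mathbb E|\mathbf A|/n$. On those children that are leaves, $f$ varies by at most $R_{j+1}=2^{d/2}R_j$. They therefore also add at most $CR_j^2q_j$ to $\mathbb E\|\bar f_{\mathbf A}-f\|_\mu^2$.

For each $j<0$, the set $\Pi\mathcal X$ meets at most $C$ cubes in expectation by (2), and $R_{j+1}^2\le1/n$. The exterior cell has expected mass at most $m/n$. Altogether,
$$\mathbb E\|f_n-f\|_\mu^2\le\frac{C\log n}{n}+C\sum_{j=0}^J\min\big\{R_j^2,\ R_j^{2-p}r_j^p,\ R_j^{2-m}r_j^{m-d}\big\}.$$

The three entries are geometric sequences in $j$. The first increases, the second has ratio $2^{d-p(d+2)/2}$, and the third decreases.

- The first two agree at $r_j=n^{-1/(d+2)}$, where they equal $n^{-2/(2+d)}$.
- The last two agree at the smaller scale $r_j=n^{-1/(d+2\theta)}$, where they equal $n^{-\kappa/(d+2\theta)}$.

Use the three entries in turn on the three resulting ranges of $j$. The sum is at most a constant times the larger of these two values, unless $p=2d/(d+2)$. In that case the middle sequence is constant and contributes a factor $\log n$. This proves the upper bounds of Theorem 1. ∎

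### 4.2 Upper bound for learned projections

If $p\ge2$, Section 4.1 already gives $Cn^{-2/(2+d)}$. Assume $p<2$.

Let $S$ consist of the inputs in the first half of the sample. Choose a maximal $h$-separated subset of $S$, with $h=n^{-1/(2+d)}$. This net has at most $Ch^{-d}$ points. For $y\in\mathbb R^m$, let $\hat x(y)\in S$ minimize $\|\Pi\hat x-y\|$, and let $z(y)$ be the net point nearest to $\hat x(y)$. Partition $\mathbb R^m$ by the value of $z(y)$, and average the labels of the second half in each cell.

The function $f\circ z$ is constant on cells. Lemma 3(b) and Corollary 2 give, for an independent $X\sim\mu$,
$$\mathbb E\|f_n-f\|_\mu^2\le C\big(h^{-d}/n+h^2+\mathbb E\operatorname{dist}(X,S)^\kappa\big).$$
Partitioning $\mathcal X$ into at most $Ct^{-d}$ sets $A$ of diameter at most $t$ shows that
$$\mathbb P(\operatorname{dist}(X,S)>t)\le\sum_A\mu(A)(1-\mu(A))^{\lfloor n/2\rfloor}\le Ct^{-d}/n .$$
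Integrating, $\mathbb E\operatorname{dist}(X,S)^\kappa\le C(n^{-\kappa/d}+n^{-1}\log n)$. This proves the upper bound of Theorem 2. ∎

## 5 Worst case data for a projection

In this section $Y\in\{-1,1\}$, $|f|\le1/2$, and $\mu$ is uniform on finitely many atoms.

Call two such distributions *$(\pi,\eta)$-twins* for $\Pi$ if there is a bijection between their atoms with two properties. It preserves images under $\Pi$, and it changes $f$ by $\pm\eta$ on a fraction $\pi$ of the atoms and not at all on the others.

**Lemma 4 (Two-point bound).** *Suppose $n\pi\eta^2\le1/4$, and choose one of two $(\pi,\eta)$-twins uniformly at random. Let $g$ be learned from $(\Pi X_i,Y_i)_{i\le n}$. The changed atoms on which $|g\circ\Pi-f|\ge\eta/2$ have expected mass at least $\pi/4$.*

*Proof.* The Kullback–Leibler divergence between the two projected samples is at most $\frac43n\pi\eta^2$. By Pinsker's inequality, their total variation distance is below $1/2$. At each changed atom, the two probabilities of an error of size at least $\eta/2$ therefore sum to at least $1/2$. ∎

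By (1), the second terms in Theorems 1 and 2 need a lower bound only when $p\le2d/(d+2)$. We assume this from now on. It implies $p<b$, that is, $p<m/2$.

### 5.1 A set that every projection folds

**Lemma 5 (Digit sets).** *For each $L\ge1$ there are sets $Z_0,Z_1\subset2^{-L}\mathbb Z^m\cap[0,1)^m$, each of size $\asymp2^{bL}$, with the following properties.*

*(a) For $0\le l\le l'\le L$, a dyadic cube of side $2^{-l}$ contains at most $4\cdot2^{b(l'-l)}$ dyadic cubes of side $2^{-l'}$ that meet $Z_e$, for $e=0,1$.*

*(b) For every $t\in2^{-L}\mathbb Z^m$, exactly $M=2^{mL-2\lfloor pL\rfloor}$ points $z\in Z_0$ satisfy $z+t\in Z_1\pmod 1$.*

*Proof.* Assign position $(l-1)m+i$ to the $l$-th binary digit of coordinate $i$. Let $S_0$ be the set of positions $k\le mL$ with $\lfloor kp/m\rfloor>\lfloor(k-1)p/m\rfloor$, and let $S_1=S_0-1$. Since $p<m/2$, these are disjoint sets of $\lfloor pL\rfloor$ positions. Let $Z_e$ consist of the points whose digits in $S_e$ are zero.

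Any $lm$ consecutive positions include at least $lp-2$ members of $S_e$. This gives (a).

For (b), choose the digits of $z$ from least to most significant. Modulo 2, each digit of $z+t$ is the current digit of $z$ plus a quantity already determined. There is exactly one admissible choice at each position in $S_0\cup S_1$, and there are two at every other position. ∎

We build a random distribution in $\mathbb R^{m+1}\subset\mathbb R^D$. For each axis $i\le m+1$, form a *block* of two *sheets*, lying in the hyperplanes $x_i=0$ and $x_i=1$. Identify both hyperplanes with $\mathbb R^m$ by deleting coordinate $i$. The sheets are unions of cubes $z+[0,2^{-L})^m$:

- on sheet 0, $z$ ranges over $Z_0$;
- on sheet 1, $z$ ranges over $Z_1+\{-1,0,1\}^m$.

Translate the blocks to mutual distance at least $1$ within a ball of constant radius. Place one atom in each cube, uniformly and independently. There are $N\asymp2^{bL}$ atoms.

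Scale everything by
$$\sigma=c\,2^{-L(b-d)/d}\asymp N^{-\theta/d},$$
with $c$ small enough that the result lies in the unit ball. Set $f=-\sigma/2$ on the sheets numbered 0 and $f=\sigma/2$ on those numbered 1. This function is 1-Lipschitz.

Since each cube holds one atom, Lemma 5(a) gives the second condition of Definition 1 with exponent $b\le a$. For $t\le\sigma$, the covering number at radius $t$ is at most
$$C\min\{(\sigma/t)^b,2^{bL}\}\le C(\sigma/t)^d\,2^{(b-d)L}\le Ct^{-d},$$
and for $t>\sigma$ it is at most $C$. Every realization thus has dimensions $(d,a)$.

Now let $\Pi$ be any matrix with $m$ rows. Its kernel contains a vector $v\in\mathbb R^{m+1}$ with $v_i=\|v\|_\infty=1$ for some $i$. Let $t\in[-1,1]^m$ list the other coordinates of $v$. In the unscaled coordinates of block $i$,
$$w\text{ in hyperplane 0 and }w+t\text{ in hyperplane 1 have the same image under }\Pi.\tag{4}$$

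Round $t$ to the nearest $t'\in2^{-L}\mathbb Z^m$. Lemma 5(b) matches $M$ cubes $Q$ of sheet 0 with the cubes $Q+t'$ of sheet 1. Under the identification (4), matched cubes overlap in at least a fraction $2^{-m}$ of their volume. At most $C2^{mL}$ different matchings arise as $\Pi$ varies, and
$$\sigma^2M/N\asymp N^{-2\theta/d-p/b}=N^{-\kappa/d}.\tag{5}$$

### 5.2 Lower bound for learned projections

Take the smallest $L$ that exceeds a large constant and gives $N\ge16n$. For a fixed matching, the number of sample points in its $2M$ cubes is binomial with mean at most $M/8$. It exceeds $M/2$ with probability at most $(e/4)^{M/2}$. We have $M\ge2^{(b-p)L}$ and $b>p$, so a union bound applies. With probability at least $1/2$, every matching has at least $M/2$ pairs that contain no sample point.

Condition on such a sample and on the learner's randomness. This fixes $\Pi$ and $g$, while the atoms in unsampled cubes remain uniform.

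Consider an unsampled pair in the matching of $\Pi$. By (4), the predictor takes equal values at corresponding points of the overlap, where the values of $f$ differ by $\sigma$. The expected squared errors at the two atoms thus sum to at least $2^{-m}\sigma^2/2$. By (5),
$$\mathcal R^{\rm learn}_m\ge c\,\sigma^2M/N\ge cn^{-\kappa/d}.$$
For $m\le d$, the same construction with $b=m$, $p=0$ and constant $\sigma$ gives $\mathcal R^{\rm learn}_m\ge c$.

It remains to obtain the classical term [Sto82] for real $d$. The definition of $Z_0$ and its covering bound remain valid with $p=m-d$ and $b=d$. After a constant scaling, this gives $\asymp2^{dL}$ atoms of dimensions $(d,d)$ that are $c2^{-L}$-separated. Give $f$ independent random values $\pm c2^{-L-1}$ on them. Apply Lemma 4 to each atom, with the identity in place of $\Pi$ and $2^{(d+2)L}\asymp n$. The risk is at least $cn^{-2/(2+d)}$, which completes Theorem 2. ∎

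### 5.3 Lower bound for oblivious projections

Condition on $\Pi$, and take the smallest $L$ with $2n\sigma^2/N\le1/4$. Then $N\asymp n^{d/(d+2\theta)}$.

For each matched pair, both atoms lie in the overlap with probability at least $4^{-m}$. Write them as $w$ on sheet 0 and $w'+t$ on sheet 1. Replacing them by $w'$ and $w+t$ is a measure-preserving involution on this event. By (4), it pairs up $(2/N,\sigma)$-twins.

By Lemma 4, each matched pair contributes at least $c\sigma^2/N$ to the expected risk. The pairs are disjoint, so (5) gives $\mathcal R^{\rm obl}_m\ge cn^{-\kappa/(d+2\theta)}$. The term $n^{-2/(2+d)}$ follows from Theorem 2. ∎

### 5.4 The logarithm at the critical dimension

Let $a=d$ and $p=m-d=2d/(d+2)$. We need a set on which confusions occur at many scales at once.

*Construction.* Put $k=2^m$ and $\gamma=2^{-m/d}<1/2$, so that $k\gamma^d=1$ and $k\gamma^m=\gamma^p$. Consider the tree of words $\nu=(\nu_1,\dots,\nu_j)$ with letters in $\{0,1\}^m$, up to a sufficiently large depth depending on $n$. Write $\nu|l$ for the prefix of length $l$. Attach to each word an independent vector $\xi_\nu$, uniform on $[-H,H]^m$, where $H$ is a large constant. Define
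$$u_\nu=\sum_{l\le j}\gamma^l\nu_l,\qquad w_\nu=\sum_{l\le j}\gamma^l\xi_{\nu|l}.$$

The atoms are the points $(w_\nu,u_\nu)\in\mathbb R^{2m}$ at the leaves, and $f$ is the first coordinate of $u$. Leaves that first differ at depth $l$ are at distance $\asymp\gamma^l$. After a constant scaling, which we suppress, this is an admissible distribution of dimensions $(d,d)$.

Choose uniformly at random which $m$ of the $2m$ coordinates carry $w$. Given $\Pi$, we may assume that it has rank $m$ on $\mathbb R^{2m}$, since raising the rank only helps the learner. With probability at least $1/\binom{2m}{m}$, the chosen coordinates give a minor of $\Pi$ of maximal absolute value. Condition on this event. By Cramer's rule, $\Pi x$ is then a function of $y=w+Tu$, for a matrix $T$ with entries in $[-1,1]$. Write $y_\nu=w_\nu+Tu_\nu$.

*Many close pairs.* Fix $l\le j$. Call two words of depth $j$ eligible if they first differ at depth $l$, and their $l$-th letters differ in the first bit. Join eligible words by an edge if $\|y_\nu-y_{\nu'}\|_\infty\le\gamma^j$.

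For an eligible pair, $\gamma^{-l}(y_\nu-y_{\nu'})$ equals $\xi_{\nu|l}-\xi_{\nu'|l}$ plus an independent vector of sup norm at most
$$m+(2H+m)\frac{\gamma}{1-\gamma}\le2H-2 .$$
The pair is therefore joined with probability $\asymp\gamma^{m(j-l)}$. The number $E$ of edges has mean $\asymp k^j\gamma^{p(j-l)}$.

Suppose $\nu'$ and $\nu''$ are both eligible with $\nu$, and first differ from each other at depth $l'\ge l$. Then $\|y_{\nu'}-y_{\nu''}\|_\infty\le2\gamma^j$ with probability at most $C\gamma^{m(j-l')}$. The vector $\xi_{\nu|l}$ is independent of both positions. Hence both edges are present with probability at most $C\gamma^{m(j-l)}\gamma^{m(j-l')}$. Since $\sum_{l'\le j}\gamma^{p(j-l')}\le C$, we obtain
$$\mathbb E\sum_\nu\deg(\nu)^2\le Ck^j\gamma^{p(j-l)} .$$
Turán's theorem, applied to the line graph, gives a matching of size at least $E^2/\sum_\nu\deg(\nu)^2$. By Cauchy–Schwarz, its expected size is at least $ck^j\gamma^{p(j-l)}$.

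*Errors at each scale.* Condition on the vectors $\xi$ up to depth $j$, and take a matched pair $\nu,\nu'$. Let $\nu0$ and $\nu'0$ be their children with the zero letter. The positions $y_{\nu0}$ and $y_{\nu'0}$ are uniform on two cubes, which overlap in at least a fraction $2^{-m}$ of their volume once $H\gamma\ge1$.

When both positions lie in the overlap, exchange them, together with all the vectors $\xi$ below them. This involution preserves the measure. It pairs up $(\pi,\eta)$-twins with $\pi=2k^{-j-1}$ and $\eta\asymp\gamma^l$.

For each $l\ge1$ with $\gamma^l\ge n^{-1/(d+2)}$, we can choose $j\ge l$ with $\gamma^j\asymp(n\gamma^{2l})^{-1/d}$ so that Lemma 4 applies. The error $e(X)=g(\Pi X)-f(X)$ then satisfies
$$\mathbb P\big(|e(X)|\ge c\gamma^l\big)\ge c\gamma^{p(j-l)} .$$
The thresholds are geometric, so $e^2\ge c'\sum_l\gamma^{2l}\mathbf 1\{|e|\ge c\gamma^l\}$. Each of the $\asymp\log n$ values of $l$ contributes a constant times
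$$\gamma^{2l+p(j-l)}\asymp\gamma^{(2-p-2p/d)l}\,n^{-p/d}=n^{-2/(2+d)} .$$
This completes Theorem 1. ∎

## 6 Smooth functions on manifolds

Here $a=d$ and $\kappa=p=m-d$. We may assume that $n$ is large, since the minimax risks are bounded and nonincreasing in $n$. In the upper bounds, $\Pi$ is standard Gaussian.

**Lemma 6 (Finite descriptions).** *Let $h\in[1/n,1]$ be a power of two, and put $\varepsilon_h=Ch^\beta\sqrt{\log n}$. There is a family $\mathcal F_h$ of maps $\Omega\to\mathbb R^m$ and a family $\mathcal F'_h$ of maps $\Omega\to[-1,1]$, both of log-cardinality at most $Ch^{-d}\log n$, such that for each admissible $\varphi$ and $f$:*

- *with probability at least $1-1/n$, some $\psi\in\mathcal F_h$ is uniformly within $\varepsilon_h$ of $\Pi\varphi$;*
- *some $\chi\in\mathcal F'_h$ is uniformly within $Ch^s$ of $f\circ\varphi$.*

*Proof.* Cut $\Omega$ into cubes of side $h$, and let $\varphi_h$ be the piecewise Taylor polynomial of $\varphi$ of degree $\lceil\beta\rceil-1$. The residual $\varphi-\varphi_h$ has norm at most $Ch^\beta$ and is $C$-Lipschitz on each cube. Its range, together with $0$, satisfies the hypothesis of (2) with $r=Ch^\beta$ and $H\le Cn^{\beta d}$.

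With probability at least $1-1/n$, the projected residual is therefore at most $\varepsilon_h/2$ everywhere, and all coefficients of $\Pi\varphi_h$ are at most $C\sqrt{\log n}$. Rounding such coefficients to multiples of $n^{-\beta}$ defines $\mathcal F_h$.

Since $1\le s\le\beta$, the chain rule bounds the $C^s$ norm of $f\circ\varphi$ by a constant. Rounded and clipped Taylor polynomials then define $\mathcal F'_h$. ∎

### 6.1 Upper bound when $\beta(m-d)\ge2s$

Take $h\asymp n^{-1/(2s+d)}$. For $\psi\in\mathcal F_h$ and $y\in\mathbb R^m$, let $\omega_\psi(y)$ be a point $\omega$ with $\|\psi(\omega)-y\|\le\varepsilon_h$, or a default point if there is none. Minimize the empirical error over the finite class $\{\chi\circ\omega_\psi\}$. This uses only projected data.

On the event of Lemma 6, take the $\psi$ and $\chi$ it provides. For $x\in\mathcal X$, the point $x'=\varphi(\omega_\psi(\Pi x))$ satisfies $\|\Pi x-\Pi x'\|\le2\varepsilon_h$. Thus
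$$|\chi(\omega_\psi(\Pi x))-f(x)|\le Ch^s+\Phi_{2\varepsilon_h}(\{x\}).$$
Lemmas 1(b) and 3(a) bound the risk by
$$C\Big(h^{2s}+\varepsilon_h^{\min(p,2)}\log n+\frac{h^{-d}\log n}{n}\Big)\le Cn^{-2s/(2s+d)}\log^2n .$$

### 6.2 Upper bound for learned projections with $m=d+1$

Select any $C^\beta$ surface $\hat{\mathcal X}=\hat\varphi(\Omega)$ containing the inputs in the first half of the sample. The true surface is one candidate. Draw $\Pi$ independently, and let $\delta=\operatorname{dist}(X,\hat{\mathcal X})$ for a new $X\sim\mu$. We claim that, for a large constant $C_1$ and each $h$ as in Lemma 6,
$$\mathbb P(\delta>C_1\varepsilon_h)\le\frac{Ch^{-d}\log n}{n}.\tag{6}$$

We may assume $2\varepsilon_h\le1$, since $\delta\le2$. Call the closed $\varepsilon_h$-neighborhood of $\psi(\Omega)$ the tube of $\psi\in\mathcal F_h$. We use two facts, each holding with probability at least $1-1/n$.

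- Given $\Pi$, a union bound shows that every tube containing the projected half-sample misses mass at most $Ch^{-d}(\log n)/n$.
- Given the sample, Lemma 6 provides a tube that contains $\Pi\hat{\mathcal X}$ and lies within $2\varepsilon_h$ of it.

Hence
$$\mathbb P\big(\operatorname{dist}(\Pi X,\Pi\hat{\mathcal X})>2\varepsilon_h\big)\le\frac{Ch^{-d}\log n}{n}.\tag{7}$$
Now condition on the sample and on an $X$ with $\delta>C_1\varepsilon_h$. Apply Lemma 1(a) to the set $\hat{\mathcal X}\cup\{X\}$, with $A=\{X\}$ and $r=2\varepsilon_h$. The event in (7) has conditional probability at least $1-C/C_1\ge1/2$. This proves (6).

Summing (6) over dyadic $h\in[n^{-1/d},1]$ gives
$$\mathbb E\delta\le C(n^{-\beta/d}+n^{-1})\log^3n .$$
Let $\hat\omega(y)$ minimize $\|\Pi\hat\varphi(\omega)-y\|$. Corollary 2, with $\kappa=1$, gives $\mathbb E\|\hat\varphi(\hat\omega(\Pi X))-X\|^2\le C\,\mathbb E\delta$.

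Finally, use the second half of the sample to minimize the empirical error over $\{\chi\circ\hat\omega:\chi\in\mathcal F'_h\}$, with $h\asymp n^{-1/(2s+d)}$. Some $\chi$ is within $Ch^s$ of $f\circ\hat\varphi$, so Lemma 3(a) bounds the risk by $C\rho_n\log^3n$.

### 6.3 Lower bound

The term $n^{-2s/(2s+d)}$ is the classical lower bound on a flat $d$-dimensional cube [Sto82]. The other term of $\rho_n$ can be larger only if $m=d+1$ and $d>2$, so we assume both.

Keep the blocks and hyperplanes of Section 5.1, with a constant scale factor, and change the sheets. Write $w=(w_1,w_2,w'')\in\mathbb R^m$. In each block, the sheets are the graphs
$$w_1=\zeta_0(w_2,w'')\qquad\text{and}\qquad w_2=\zeta_1(w_1,w'')$$
over the base $[-2,2]^d$, where
$$\zeta_e(u)=r^\beta\sum_{k\in\mathbb Z^d}U_{e,k}\,\phi(u/r-k),\qquad r=c_0n^{-1/d}.$$
The $U_{e,k}$ are independent and uniform on $[-1,1]$, and are drawn anew for each block. The function $\phi\ge0$ is smooth and supported in $(-1,1)^d$, and its integer translates sum to $1$. Every realization is a $C^\beta$ surface.

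To draw $X$, choose a sheet and a base point uniformly. Let $Y=f(X)$ for a fixed smooth $f$ equal to $-\eta$ on the sheets numbered 0 and to $\eta$ on those numbered 1, where $\eta$ is a small constant.

Call a base point $u$ of a sheet *fresh* if no sample on that sheet has its base point within sup distance $2r$ of $u$. Given the sample, $r^{-\beta}\zeta_e(u)$ at a fresh point is a convex combination of at most $2^d$ independent uniform variables. Its density is at least $c$ on $[-2^{-d-1},2^{-d-1}]$. Indeed, one weight is at least $2^{-d}$, and with constant probability all the other variables lie in this interval.

By a Chernoff bound and a union bound, the following holds with probability at least $1/2$: on each sheet, every interval of length $6r$ contains the first base coordinate of at most $Cnr$ samples. Condition on such a sample and on the learner's randomness. Take the block and the vector $t$ in (4), and consider
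$$B=\big\{w:\ |w_1|\le2^{-d-1}r^\beta,\ \ |w_2+t_2|\le2^{-d-1}r^\beta,\ \ w''\in[0,1]^{d-1}\big\}.$$

For $w\in B$, we want the base points of $w$ on sheet 0 and of $w+t$ on sheet 1 both to be fresh. At most $2Cnr$ samples can prevent this, and each does so on at most a fraction $(4r)^{d-1}$ of $B$. For small $c_0$, both base points are fresh on at least half of $B$.

On that half, the conditional law of a new input has density at least $cr^{-\beta}$ at $w$ in hyperplane 0 and at $w+t$ in hyperplane 1. By (4), the predictor takes the same value at these two points, while $f$ differs by $2\eta$. Since $B$ has volume $\asymp r^{2\beta}$, the risk is at least $cr^\beta\asymp n^{-\beta/d}$. This completes Theorem 3. ∎

## 7 Final remarks

Under the assumptions of [Kpo09], reducing the dimension before regression is safe. Any $m>d+2d/(d+2)$ random projections preserve the optimal rate for every input distribution. Over sets of Assouad dimension $d$ in the sense of Definition 1, no method of choosing the projections lowers this threshold.

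Two cases remain open, both for oblivious projections. The first is whether the critical logarithm in Theorem 1 is needed when $a>d$. The second is whether Theorem 3 extends in general to $m=d+1$ with $\beta<2s$. Our constants are free of $D$, but they grow quickly with $m$ and we have not optimized them.

Our lower bounds require the same $m$ measurements for every query. A tree could instead choose each direction from the outcomes of earlier ones. We do not know how many directions per root-to-leaf path such a tree needs.
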